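# Intermediate Performance of Arbitrary Rateless Codes: The Exact Region for Well-Separated Receivers

Claude

*Autonomous unpublished manuscript*

*Abstract*— A rateless code sends i.i.d. packets to receivers that collect different numbers of them. We ask which fractions of the input bits a single code can deliver to all of these receivers at once. A packet may be any function of the inputs, linear or not, and the packet length is free. A bit counts as recovered when the received packets determine it for every value of the input.

We *(a)* find the achievable region exactly when each receiver collects on average at least twice as many packets as the previous one. The region is given by one explicit inequality, and is attained by linear codes with a linear-time iterative decoder. We *(b)* show that, with overhead $\epsilon$, the best recoverable fraction at any fixed proportion of the full-recovery load is of order $\sqrt\epsilon$. Finally, we *(c)* construct linear codes that violate the inequality for two very close receivers, so some separation is necessary.

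## I. INTRODUCTION

Rateless codes [2, 3] are built for a receiver that can wait until it has enough packets to decode everything. Sanghavi [1] asked what they offer to one that cannot. Let the *load* $r$ be the amount of data received divided by the size of the input. For LT codes under iterative decoding, he bounded the recoverable fraction $z$ in terms of $r$, and found the best degree distribution for every $z\le\frac23$. He also observed that the capacity-achieving distribution recovers almost nothing when $r<1$.

Two questions remain. First, these limits belong to one family of codes and one decoder. Which of them hold for every rateless code? Second, the bound of [1] is pointwise, with a different code for each $r$, while in a broadcast one code must serve all the receivers. Which combinations of demands can be met together?

We answer both questions for receivers whose loads differ by factors of at least two. The code is any i.i.d. stream of packets. A bit is recovered if it is a function of the received packets, whatever the input. With two receivers the answer reads as follows. If $r_2\ge 2r_1$, then fractions $z_1$ and $z_2$ are simultaneously achievable at loads $r_1$ and $r_2$ if and only if

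$$\frac{z_1}{r_1}+\frac{\big[(1-z_1)^{r_2/r_1}-(1-z_2)\big]_+}{r_2}\le 1. \tag{1}$$

Theorem 1 gives the formula for any number of receivers. Its outer bound holds at every block length and packet length. The matching codes use long packets, and mix the positions within a packet instead of coding them in parallel.

| $z$ | Best LT code [1] | Any code | Any code, full recovery at $4r$ | Any code, full recovery at $2r$ |
|---|---|---|---|---|
| 1/4 | 0.288 | 0.250 | 0.329 | 0.531 |
| 1/2 | 0.693 | 0.500 | 0.516 | 0.625 |
| 2/3 | 0.824 | 0.667 | 0.670 | 0.722 |

Table I. **Least load $r$ needed to recover a fraction $z$.** The last three columns are exact optima from Theorem 1. For example, one code delivers half of the input at load $\frac58$ and essentially all of it at load $\frac54$. An iteratively decoded LT code needs load $\log 2$ for the first task alone.

Several earlier results are close to ours.

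- *LT codes.* Li and Soljanin [4] optimize degree distributions for several receivers. Building on [5], Bar-Lev, Elishco and Gabrys [6, Lemma 10] show that a bounded-degree LT code under optimal decoding satisfies $\int_0^1\frac{-\log(1-z)}{r(z)}\,dz=1$, where $r(z)$ is the load needed for a fraction $z$. Our cost (2) is a form of this integral. Their proof uses a rank formula for sparse random matrices, and is specific to those ensembles.
- *Layered schemes.* Priority encoding transmission [7] and the scheme of [8] protect segments of the input separately. Our inner bound can be viewed as a sparse, iteratively decodable version of the layered binning of Pradhan, Puri and Ramchandran [9].
- *Outer bounds.* Ahmed and Wagner [10] study erasure multiple descriptions with no excess rate. They also obtain a tight bound for larger numbers of messages, again with no excess rate, when the encoders see separately erased copies of the source. Roozbehani and Polyanskiy [11] give two-point bounds on the bit error rate of systematic codes, and survey the bounds known for general codes.

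Our main contribution is the outer bound, which assumes neither linearity, nor symmetry, nor the absence of excess rate. It rests on a log-convexity property of the residual entropy (Lemma 2).

Section II describes the codes and Section III defines the region. Section IV contains the theorems and their proofs, and Section V discusses what remains open.

## II. BACKGROUND: RATELESS PACKET CODES

The input $X=(X_1,\dots,X_k)$ consists of independent uniform bits. Entropies are in bits, and $\log$ is the natural logarithm.

**Encoding:** A code with packet length $L$ consists of a finite set $V$ of labels, a distribution $\mu$ on $V$, and arbitrary functions $Y_v=f_v(X)\in\{0,1\}^L$. Each packet is formed by drawing $v$ from $\mu$ independently and sending $Y_v$. As usual, the receiver knows the labels of its packets. The code itself may be drawn, independently of $X$, from a finite ensemble. The draw is then known to the receivers and is included in all expectations.

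**Decoding:** For a multiset $S$ of labels let $Y_S=(Y_v)_{v\in S}$. The set of *recovered* bits is

$$F(S)=\{i: H(X_i\mid Y_S)=0\}.$$

For a linear code these are the bits found by Gaussian elimination, and they include those found by iterative decoding. LT and Raptor codes are examples with $L=1$. Tolerating a vanishing error probability on the recovered bits changes none of our results; see the remark in Section IV-B.

## III. PROBLEM STATEMENT: SIMULTANEOUS INTERMEDIATE PERFORMANCE

As in [1], the number of received packets is Poisson. A receiver at load $r$ gets $\mathrm{Poisson}(rk/L)$ packets, whose labels form the multiset $S_r$. The intermediate performance of the code is

$$z(r)=\tfrac1k\,E|F(S_r)|.$$

A *demand* is a list $D=\{(r_j,z_j)\}_{j=1}^J$ with $0<r_1<\dots<r_J$ and $z_j\in[0,1]$. It is *achievable* if for every $\delta>0$ there is a code, with any $k$ and $L$, such that

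$$z\big((1+\delta)r_j\big)\ge z_j-\delta\quad\text{for all } j.$$

It is *well separated* if $r_{j+1}\ge 2r_j$ for all $j<J$.

Uncoded transmission, if sped up by a factor $\lambda$, would deliver the fraction $1-e^{-\lambda r}$. Let $\rho(\lambda)$ be the load of the first receiver that this leaves unsatisfied:

$$\rho(\lambda)=\min\{r_j: z_j>1-e^{-\lambda r_j}\},\qquad \min\emptyset=\infty.$$

Put $\lambda_0=0$ and $\lambda_j=\max_{l\le j}\frac{-\log(1-z_l)}{r_l}\in[0,\infty]$. Then $\rho(\lambda)=r_j$ for $\lambda_{j-1}\le\lambda<\lambda_j$. We define the *cost* of the demand as

$$C(D)=\int_0^\infty e^{-\lambda\rho(\lambda)}\,d\lambda=\sum_{j=1}^J\frac{e^{-\lambda_{j-1}r_j}-e^{-\lambda_jr_j}}{r_j}. \tag{2}$$

The cost is continuous in $D$ and nondecreasing in each $z_j$. For $J=2$ it is the left side of (1).

## IV. RESULTS

*Theorem 1:*

*(a)* Every demand with $C(D)\le1$ is achievable. For each $\delta$ this can be done by linear codes with a fixed packet length, arbitrarily large $k$, and a linear-time iterative decoder.

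*(b)* Every achievable demand that is well separated has $C(D)\le1$.

### A. The inner bound

Each packet is a small linear system that can be solved once enough of its symbols are known, as in batched sparse codes [12]. Its degree is inversely proportional to the fraction that will still be unknown when it is used, as in growth codes [13].

*Proof of Theorem 1(a):* Fix $\delta\in(0,1)$. Replacing $z_j$ by $\min(z_j,1-\delta/2)$, we may assume $\lambda_J<\infty$. We may also assume $\lambda_J>0$. Take a grid $0=x_0<\dots<x_n=\lambda_J$ that contains every $\lambda_j$, and put

$$\Delta_l=x_l-x_{l-1},\quad \rho_l=\rho(x_{l-1}),\quad y_l=e^{-\rho_lx_{l-1}},\quad C_0=\sum_{l=1}^n y_l\Delta_l.$$

Since $C_0$ is a Riemann sum for (2), a fine enough grid gives $C_0<1+\delta$. Choose $\gamma>1$ with $\gamma C_0<1+\delta$.

Let $M$ be a large integer and $d_l=\lfloor M/(\gamma y_l)\rfloor$. Group the input bits into $K$ symbols of a field of characteristic two with at least $\max_l d_l$ elements. To form a packet, the encoder chooses a layer $l$ with probability $y_l\Delta_l/C_0$, and a uniformly random set of $d_l$ symbols. It multiplies these symbols by an $M\times d_l$ Vandermonde matrix with distinct nodes, and sends the $M$ results.

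Call a packet *solvable* if at most $M$ of its symbols are unknown. It then determines all of them. The decoder goes through the layers in order, and at stage $l$ it solves the layer-$l$ packets that are solvable at the start of that stage. For fixed $M$ this takes a bounded number of operations per packet.

Consider the receiver at load $(1+\delta)r$, where $r=r_j$. We claim that, for every $l$ with $\rho_l\le r$, the unknown fraction after stage $l$ is at most $e^{-rx_l}$ with probability tending to one as $K\to\infty$.

The $\rho_l$ are nondecreasing, so we may use induction. Suppose that stage $l$ starts with an unknown fraction of at most $e^{-rx_{l-1}}\le y_l$. The layer-$l$ packets are independent of the earlier stages. Given that such a packet contains a particular unknown symbol, the number of its other unknown symbols is hypergeometric, with mean and variance at most $M/\gamma$. By Chebyshev's inequality the packet is solvable with probability $1-O(1/M)$, uniformly in $K$. So the number of solvable packets containing that symbol is Poisson, with mean at least

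$$\frac{(1+\delta)rK}{M}\cdot\frac{y_l\Delta_l}{C_0}\cdot\frac{d_l}{K}\,\big(1-O(1/M)\big).$$

As $M\to\infty$ this tends to $\frac{1+\delta}{\gamma C_0}\,r\Delta_l$. Fix $M$ so that, for some $c>0$, it is at least $(1+c)r\Delta_l$ for every $l$. The expected unknown fraction after stage $l$ is then at most $e^{-rx_l-cr\Delta_l}$.

One extra packet changes the number of symbols found in this stage by at most $M$. By the Poincaré inequality for Poisson processes, this number has variance $O(K)$. Chebyshev's inequality now proves the claim.

The layers with $\rho_l\le r_j$ are those with $x_l\le\lambda_j$. Hence with high probability the final unknown fraction is at most $e^{-r_j\lambda_j}\le1-z_j$. ∎

### B. The outer bound

Fix any code. For $W\subseteq V\sqcup[k]$ let $h(W)$ be the joint entropy of the corresponding packets and input bits. Repeated labels are ignored, and $h(W'\mid W)=h(W\cup W')-h(W)$. We use only these properties:

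$$h\text{ is monotone and submodular},\qquad h(B)=|B|\ \text{ for } B\subseteq[k],\qquad h(v)\le L\ \text{ for } v\in V. \tag{3}$$

They imply that $F(S)$ increases with $S$, and that $h(S\cup F(S))=h(S)$.

Let $\nu=k\mu/L$. The labels $v$ occur in $S_t$ independent $\mathrm{Poisson}(t\nu(v))$ numbers of times. Writing $S\pm v$ for adding or removing one occurrence, we have the standard identities

$$\frac{d}{dt}E\,g(S_t)=\sum_v\nu(v)\,E\big[g(S_t+v)-g(S_t)\big], \tag{4}$$

$$E\sum_{v\in S_t}g(v,S_t-v)=t\sum_v\nu(v)\,E\,g(v,S_t) \tag{5}$$

for bounded $g$. The sum on the left of (5) runs over occurrences.

Let $\Gamma_v=F(S_t+v)\setminus F(S_t)$ be the set of bits that one more packet $v$ would release. Define

$$R(t)=\tfrac1k\,E\,h(S_t),\qquad A(t)=\tfrac1k\sum_v\nu(v)\,E\,h(\Gamma_v\mid S_t).$$

Thus $R$ is the information received, and $A$ is the rate of arrival of information that is put to use at once. Since $V$ is finite, $R$, $A$ and $z$ are smooth. We have $R(0)=0$, and $R'\le1$ by (3) and (4). Hence $z(t)\le R(t)\le t$. Also $z(t)<1$, because $S_t$ is empty with positive probability.

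*Lemma 1:* For every code and every $t>0$,

$$A(t)\le z'(t), \tag{6}$$

$$tR'(t)\le tA(t)+R(t)-z(t), \tag{7}$$

$$-R''(t)\ge\frac{A(t)^2}{1-z(t)}, \tag{8}$$

$$R(2t)\le2R(t)-z(t)^2. \tag{9}$$

*Proof:* Write $S=S_t$ and $F=F(S)$. Inequality (6) follows from (4) and $h(\Gamma_v\mid S)\le|\Gamma_v|$.

For (7), note that $h(S)=h(S\cup F)$. So each occurrence $v\in S$ satisfies

$$h(v\mid S-v)=h(F\mid S-v)+h\big(v\mid(S-v)\cup F\big).$$

By the chain rule and submodularity, the last terms sum to at most $h(S\mid F)=h(S)-|F|$. (This is Han's inequality [14].) Therefore

$$\sum_{v\in S}h(v\mid S-v)\le\sum_{v\in S}h\big(F(S)\mid S-v\big)+h(S)-|F|.$$

Take expectations using (5). The left side becomes $ktR'(t)$. The sum on the right becomes $ktA(t)$, because $h(F(S+v)\mid S)=h(\Gamma_v\mid S)$. This proves (7).

For (8), apply (4) twice to get

$$-kR''(t)=\sum_{u,v}\nu(u)\nu(v)\,E\big[h(S+u)+h(S+v)-h(S+u+v)-h(S)\big].$$

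The set $B=\Gamma_u\cap\Gamma_v$ can be added to $S+u$ or to $S+v$ without changing $h$. Submodularity and monotonicity then show that the bracket is at least $h(B\mid S)$.

For $i\in\Gamma_v$ define

$$a_{v,i}=h\big(i\mid S\cup\{i'\in\Gamma_v:i'<i\}\big),$$

and put $a_{v,i}=0$ for other $i$. Then $0\le a_{v,i}\le1$ and $\sum_ia_{v,i}=h(\Gamma_v\mid S)$. Expand $h(B\mid S)$ by the chain rule in the same order. As $B\subseteq\Gamma_v$, we get

$$h(B\mid S)\ge\sum_{i\in B}a_{v,i}\ge\sum_i a_{u,i}\,a_{v,i}.$$

With $b_i=\sum_v\nu(v)a_{v,i}$, this gives $-kR''(t)\ge E\sum_ib_i^2$. Now $b_i=0$ for $i\in F$, and $E\sum_ib_i=kA(t)$. The Cauchy–Schwarz inequality gives

$$(kA(t))^2\le k\big(1-z(t)\big)\,E\sum_ib_i^2,$$

which proves (8).

For (9), let $S'$ be a second, independent sample at load $t$ from the same code. Then $S+S'$ is distributed as $S_{2t}$. Submodularity applied to $S\cup F(S)$ and $S'\cup F(S')$ gives

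$$h(S)+h(S')\ge h(S+S')+|F(S)\cap F(S')|.$$

Given the code, the last term has mean $\sum_iP(i\in F)^2$. By Jensen's inequality its overall mean is at least $kz(t)^2$. ∎

By (8), $R$ is concave. Now define

$$w(t)=\frac{R(t)-z(t)}{t}\ \ge0,$$

the information per unit load that has been received but not yet turned into recovered bits. By (7) and (6),

$$t^2w'=tR'-R+z-tz'\le t(A-z')\le0,$$

so $w$ is nonincreasing. The next lemma shows how much of $w$ a code must spend to improve its performance between two loads.

*Lemma 2:* Fix $s>0$. Let $q=1-z(s)$ and $U(t)=1-R(t)+t\,w(s)$. Then

$$w(s)-w(t)=\frac{U(t)-(1-z(t))}{t}\ \ge0\quad\text{for }t\ge s, \tag{10}$$

$$U(\alpha s)\ge q^\alpha\quad\text{for }\alpha\ge2, \tag{11}$$

$$U(\alpha s)\ge q\,e^{-(\alpha-1)(1-q)/q}\quad\text{for }\alpha\ge1. \tag{12}$$

*Proof:* Statement (10) follows from the definitions and the monotonicity of $w$. In particular $U(s)=q$, and $U(t)\ge1-z(t)>0$ for $t\ge s$.

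We first show that $U$ is log-convex for as long as it decreases. More precisely:

$(*)$ If $t_1\ge s$ and $U'(t_1)<0$, then $(\log U)'$ is nondecreasing on $[s,t_1]$.

Indeed $U$ is convex, so $U'<0$ on $[s,t_1]$. For $t$ in this interval, (7) gives

$$A(t)\ge R'(t)-w(t)\ge R'(t)-w(s)=-U'(t)>0.$$

Then (8) and (10) give

$$U''=-R''\ge\frac{A^2}{1-z}\ge\frac{(U')^2}{U},$$

which proves $(*)$.

Next, (9) gives

$$U(2s)=1-R(2s)+2R(s)-2z(s)\ge(1-z(s))^2=q^2.$$

This is (11) for $\alpha=2$. Suppose that $U(\alpha s)<q^\alpha$ for some $\alpha>2$. By the mean value theorem there is a $t_1\in(2s,\alpha s)$ with $(\log U)'(t_1)<\frac{\log q}{s}\le0$. By $(*)$, $(\log U)'<\frac{\log q}{s}$ throughout $[s,2s]$. Hence $U(2s)<q^2$, a contradiction. This proves (11).

Finally, concavity gives $R'(s)\le R(s)/s$, so $U'(s)\ge-(1-q)/s$. At each $t\ge s$, either $U'(t)\ge0$ or $(*)$ applies. In both cases $(\log U)'(t)\ge-\frac{1-q}{qs}$. Integrating gives (12). ∎

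*Proof of Theorem 1(b):* Scaling all loads by $1+\delta$ preserves separation, and $C$ is continuous. So it is enough to show that $C(D)\le1$ whenever $D$ is well separated and some code has $z(r_j)\ge z_j$ for all $j$.

Write $1-z(r_j)=e^{-\ell_jr_j}$ and $\ell_0=0$. For $j\ge2$, apply (10) and (11) with $s=r_{j-1}$ and $t=\alpha s=r_j$:

$$w(r_{j-1})-w(r_j)\ge\frac{[e^{-\ell_{j-1}r_j}-e^{-\ell_jr_j}]_+}{r_j}.$$

We also have $1\ge R(r_1)/r_1=z(r_1)/r_1+w(r_1)$ and $w(r_J)\ge0$. Adding these inequalities,

$$1\ \ge\ \sum_{j=1}^J\frac{[e^{-\ell_{j-1}r_j}-e^{-\ell_jr_j}]_+}{r_j}=\int_0^\infty\sum_{j=1}^J\mathbf 1\{\ell_{j-1}\le\lambda<\ell_j\}\,e^{-\lambda r_j}\,d\lambda.$$

Suppose $\rho(\lambda)=r_n<\infty$. Then $\ell_n>\lambda$. The first $j$ with $\ell_j>\lambda$ therefore has $j\le n$ and $\ell_{j-1}\le\lambda$. So the integrand is at least $e^{-\lambda\rho(\lambda)}$, and $C(D)\le1$. ∎

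*Remark:* The outer bound is stable under small errors. Fix $\eta\in(0,1)$, and count bit $i$ as recovered whenever $h(i\mid S)\le\eta$. Put

$$g(W)=\min_{B\subseteq[k]}\big\{h(W\cup B)-\eta|B|\big\}.$$

This function is monotone. It is submodular because the expression in braces is jointly submodular in $(W,B)$. It has $g(B)=(1-\eta)|B|$ for $B\subseteq[k]$, and $g(v)\le L$. If $h(i\mid S)\le\eta$, then adding $i$ to a minimizer for $S$ shows that $g(i\mid S)=0$. So $g/(1-\eta)$ satisfies (3) with $L/(1-\eta)$ in place of $L$, and it recovers exactly every bit that $h$ recovers approximately. All our outer bounds therefore hold with the loads divided by $1-\eta$.

### C. The price of intermediate performance

We can now quantify, for all codes, the fragility that [1] observed for the soliton distribution. Suppose that full recovery is required with overhead $\epsilon$, and that a fraction $z$ is required at a load smaller by a factor $\alpha$.

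*Theorem 2:* Let $\alpha>1$, $\epsilon\ge0$, $z\in[0,1]$, and $D=\{(\frac{1+\epsilon}{\alpha},z),\,(1+\epsilon,1)\}$.

*(a)* If $\alpha\ge2$, then $D$ is achievable if and only if $\epsilon\ge\alpha z+(1-z)^\alpha-1$.

*(b)* If $1<\alpha<2$, then $\epsilon\ge(\alpha-1)z^2$ is sufficient and $\epsilon\ge\frac12(\alpha-1)^2z^2$ is necessary.

Thus for each fixed $\alpha$ the best $z$ is of order $\sqrt\epsilon$ as $\epsilon\to0$. For $\alpha=2$ and $\epsilon\le1$ it is exactly $\sqrt\epsilon$.

*Proof:* Here $C(D)=(\alpha z+(1-z)^\alpha)/(1+\epsilon)$, so (a) follows from Theorem 1. For $1<\alpha<2$ we have $(1-z)^\alpha\le(1-z)(1-(\alpha-1)z)$, so the sufficiency in (b) follows from Theorem 1(a).

For necessity, take any code and any $s>0$. Put $q=1-z(s)$ and $x=(\alpha-1)z(s)/q$. Since $R(s)\le s$ and $w(\alpha s)\ge0$, (10) and (12) give

$$\alpha s\ge\alpha z(s)+\alpha s\,w(s)\ge\alpha z(s)+qe^{-x}-\big(1-z(\alpha s)\big).$$

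Using $\alpha z(s)-1=q(x-1)$ and $e^{-x}\ge\frac{2-x}{2+x}$, we obtain

$$\alpha s-z(\alpha s)\ge q\,(e^{-x}-1+x)\ge\frac{qx^2}{2+x}=\frac{(\alpha-1)^2z(s)^2}{2q+(\alpha-1)z(s)}\ge\frac{(\alpha-1)^2z(s)^2}{2}.$$

Now take $\alpha s=(1+\delta)(1+\epsilon)$ and let $\delta\to0$. ∎

### D. Receivers that are close together

It is tempting to guess that Theorem 1(b) holds without any separation. It does not.

*Theorem 3:* There is an $\alpha_0>1$ with the following property. For every $\alpha\in(1,\alpha_0)$, some demand $D=\{(r,z),(\alpha r,1)\}$ with $C(D)>1$ is achievable by linear codes.

We build these codes in two steps. A *base code* is a linear code over a finite field $\mathbb F$ of characteristic two, with finitely many labels, in which a label may carry any number of symbols. Let $T_t$ contain each label independently with probability $1-e^{-t}$. Let $q(t)$ be the expected fraction of input symbols not recovered from $T_t$. Let $u(t)$ be the expected dimension of the kernel of the received equations, divided by the number of input symbols. Clearly $u(t)\le q(t)$.

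The first step is Slepian–Wolf binning, used as in [9].

*Lemma 3:* Given a base code and $\alpha>1$, let $r=1-u(1)+u(\alpha)/\alpha$. Then $\{(r,1-q(1)),(\alpha r,1)\}$ is achievable by linear codes.

*Proof:* The normalized expected rank $G=1-u$ is increasing and concave, as $R$ is, and $G(0)=0$. Fix $\xi>0$ and an integer $N$. Take many copies of the base code on disjoint inputs, with $K$ input symbols in all.

To form a packet, draw an independent $T_{1/N}$ for each copy, and let $Z$ be the list of all the symbols these labels carry. The packet consists of

- $a=\lceil K(G(1)+\xi)/N\rceil$ uniformly random linear combinations of $Z$, and
- $a'=\lceil K(u(\alpha)+\xi)/(\alpha N)\rceil$ uniformly random linear combinations of all the inputs.

Consider $N$ packets, and let $K\to\infty$. By the law of large numbers, with high probability the lists of any $n\le N$ of them have joint rank $KG(n/N)+o(K)$. Fix a nonempty $I\subseteq[N]$. As the input varies, the tuples $(Z_1,\dots,Z_N)$ that vanish outside $I$ form a space of dimension

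$$K\big(G(1)-G(1-|I|/N)\big)+o(K)\le|I|\,KG(1)/N+o(K),$$

where we used concavity. A tuple that is nonzero exactly on $I$ is sent to zero by the combinations of the first kind with probability $|\mathbb F|^{-|I|a}$. By a union bound, with high probability no nonzero tuple is sent to zero. The $N$ packets then determine their lists, and so recover an expected fraction of at least $1-q(1)-o(1)$.

With $\lceil\alpha N\rceil$ packets, the same holds for every $N$ of them, so all their lists are known. With high probability the remaining kernel has dimension at most $Ku(\alpha)+o(K)$. There are at least $K(u(\alpha)+\xi)$ combinations of the second kind, and with high probability they determine the whole input.

Finally, $a+a'\le K(r+2\xi)/N$ for large $K$. Given $\delta$, choose $\xi$ so small that the loads $(1+\delta)r$ and $(1+\delta)\alpha r$ bring on average at least $(1+\frac\delta2)N$ and $(1+\frac\delta2)\alpha N$ packets. For large $N$, each receiver then has the packets it needs with probability at least $1-\delta/2$. ∎

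The second step is a base code with $u(t)\approx q(t)\approx2e^{-2mt}$. The factor 2 makes $q(\alpha)$ smaller than $q(1)^\alpha$, while $u(1)\approx q(1)$ means that almost nothing is paid for this.

*Proof of Theorem 3:* Let $\beta=\alpha-1$ be small, $m=\lceil1/\beta\rceil$, and $\theta=\lceil2\log_2m\rceil$. The label set is $[3m]$. Consider the Kneser graph whose vertices are the $m$-subsets of $[3m]$, two being adjacent when they are disjoint. It has degree $d=\binom{2m}{m}$.

Place one input symbol on each edge, over a field with at least $d$ elements. For each vertex $P$, let $\sigma_P$ consist of $\lfloor2^{-\theta}d\rfloor$ Vandermonde combinations of the symbols on the edges at $P$. Label $v$ carries

- the symbol on every edge $\{P,Q\}$ with $v\notin P\cup Q$, uncoded, and
- $\sigma_P$ for every vertex $P$ that contains $v$.

*Upper bound on $q$.* Fix an edge $\{P,Q\}$ and write $T=T_t$. The edge arrives uncoded unless $T\subseteq P\cup Q$. Suppose that $T\subseteq P\cup Q$, that $T$ meets $P$, and that $j=|T\cap Q|\ge\theta$. The edges at $P$ that do not arrive uncoded are the $\{P,Q'\}$ with $T\cap Q\subseteq Q'$. There are $\binom{2m-j}{m-j}\le2^{-j}d$ of them. Since $\sigma_P$ is received, they are all recovered. The same holds with $P$ and $Q$ exchanged.

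So the edge can be missed only if $T\subseteq P$, or $T\subseteq Q$, or $T\subseteq P\cup Q$ with fewer than $\theta$ labels in each of $P$ and $Q$. The probability that $|T\cap P|<\theta$ is

$$e^{-mt}\sum_{j<\theta}\binom mj(e^t-1)^j\le e^{-mt}(me^t)^\theta.$$

Hence, for large $m$ and $1\le t\le2$,

$$q(t)\le2e^{-2mt}+e^{-3mt}(me^t)^{2\theta}\le2e^{-2mt}(1+m^{-2}). \tag{13}$$

*Lower bound on $u$.* Let $T\ne\emptyset$ and $P\supseteq T$. No edge at $P$ arrives uncoded. Every neighbor $Q$ of $P$ is disjoint from $T$, so $\sigma_Q$ is not received. Thus every input that is supported on the edges at $P$ and has $\sigma_P=0$ lies in the kernel. These inputs form a space of dimension at least $(1-2^{-\theta})d$. The vertices containing $T$ are pairwise nonadjacent, so these spaces have disjoint supports.

For a given edge, the probability that $T_1$ is nonempty and lies in one of its endpoints is $2(e^{-2m}-e^{-3m})$. With $p=2e^{-2m}$, it follows that

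$$u(1)\ge(1-m^{-2})(1-e^{-m})\,p\ge(1-2m^{-2})\,p. \tag{14}$$

*Comparison.* Let $z=1-p(1+m^{-2})$, and let $r$ be as in Lemma 3. By that lemma and (13), $D=\{(r,z),(\alpha r,1)\}$ is achievable. We have

$$(1-z)^\alpha\ge p^\alpha=p\,2^\beta e^{-2m\beta},\qquad u(\alpha)\le q(\alpha)\le p\,e^{-2m\beta}(1+m^{-2}).$$

Since $1\le m\beta\le2$ and $\alpha\le2$, these bounds and (14) give

$$r\,\big(C(D)-1\big)=\frac{(1-z)^\alpha-u(\alpha)}{\alpha}-\big(1-z-u(1)\big)\ge p\left[\frac{e^{-4}}{2}\Big(\frac{\log2}{m}-\frac1{m^2}\Big)-\frac3{m^2}\right].$$

This is positive for all large $m$, that is, for all $\alpha$ close enough to 1. ∎

## V. DISCUSSION

The two limitations found in [1] turn out to be of different kinds. The pointwise gap between $z$ and $r$ is a feature of LT codes. It disappears with long packets, even when the inputs are chosen uniformly and the decoder is iterative. The conflict between small overhead and good intermediate performance belongs to every rateless code, and Theorem 2 measures it.

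The factor of two enters the proof at one place. Inequality (9) compares a receiver with two independent copies of itself, and so controls the ratio 2. Log-convexity extends this control to every larger ratio, but not to smaller ones. Theorem 3 shows that some such restriction is real. Its gain is extremely small, and its role is only to settle that point. A related phenomenon is known for Gaussian multiple descriptions, where Tian and Chen [15] improved on the layered scheme of [9].

We have not determined the region for receivers that are not well separated, nor the smallest separation under which Theorem 1(b) holds. Our inner bound needs long packets, so the region for a fixed packet length also remains open. Finally, a nonlinear code may reveal a bit for some values of the input and not for others. Our definition of recovery does not count such bits, and we make no claim about the region obtained by counting them.
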